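\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}[thm]{Example}
\newcommand{\RG}{\mathrm{RG}(D^{**})}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\ba}{\bar{\alpha}}
\newcommand{\F}{\mathbb F}

\begin{document}
\title{A Short Proof of the Linear Solvability Criterion for
Terminal-Separable $3$s$/n$t Sum-Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a sum-network, every terminal has to compute the sum of the
symbols held by the sources. For terminal-separable networks with
three sources and $n$ terminals, Song, Yuen, Cai and Feng
characterized scalar linear solvability by the compatibility of a
partition computable in polynomial time. We give a short proof of
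their theorem, after restoring a term that is missing from the
printed definition of compatibility and without which the theorem
fails. Their inductive construction of generic coding vectors is
replaced by an explicit formula, which is verified by intersecting
one line with a triangle. For a compatible partition with $K$
classes, the code works over every prime field with more than $9K^2$
elements. As an application, we also shorten the proof of their
characterization for three terminals.
\end{abstract}

\section{Introduction}
With network coding, a node may send functions of the symbols it
receives, and this can achieve rates that routing cannot
\cite{Ahlswede00,Li03}. A $k$s$/n$t sum-network has $k$ sources and
$n$ terminals, each of which asks only for the sum of the source
symbols.

Ramamoorthy \cite{Rama08} proved that when $k\le2$ or $n\le2$, a path
from every source to every terminal is all that is needed. This is no
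longer true for $k=n=3$ \cite{RL13}, a case settled by Shenvi and Dey
\cite{Shenvi10}. Song, Yuen, Cai and Feng \cite{SYCF} treated three
sources and any number of terminals by region decomposition
\cite{Song13,Song12}. Their main theorem states that a
terminal-separable network has a scalar linear solution exactly when
its \emph{character partition} is \emph{compatible}. The method is
developed at greater length in \cite{SCYF}, under the name of weak
decentralized coding; see also \cite{SCH}. Our detailed comparisons,
and the correction in Remark \ref{rem-def}, refer to the text of
\cite{SYCF}.

The hard direction is sufficiency. In \cite[Appendix A]{SYCF}, triples
of generic vectors are chosen one after another, and an induction with
several cases maintains four conditions on their spans and linear
independence. Decoding is then reduced to finding an
``$\mathcal I$-independent set'' among the inputs of a terminal.

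Here we prove the theorem without that induction and without
independent sets. Coding vectors are viewed as points of a projective
plane, as in \cite{Fragouli06}. The relevant points lie on a triangle.
For a compatible partition, a terminal can fail only if its inputs are
three collinear points, one on each side. With our explicit code, this
collinearity is an integer equation $b=t(b+c)$. Parity and size force
$b+c=1$, which says that the terminal can decode after all.

The explicit code and this decoding argument are our contribution. The
criterion itself, the reduction in Lemma \ref{lem-red}, and the idea
of keeping the vectors of a class in one two-dimensional space
containing $(1,1,1)$ are due to \cite{SYCF}. Our proof of necessity is
a condensed form of theirs. Everything needed for the theorem is
proved below.

Sections II and III fix the model and recall region graphs. Section IV
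proves the criterion, and Section V concludes. The application to
three terminals is proved in the Appendix.

\section{Models and Notations}
A $3$s$/n$t sum-network is a finite acyclic directed graph $G=(V,E)$
with three sources and $n$ terminals. An auxiliary link enters each
source and another leaves each terminal. Links lying on no
source-terminal path are discarded. Let $\F$ be a finite field, let
$\alpha_1,\alpha_2,\alpha_3$ be the standard basis of $\F^3$, and put
$\ba=(1,1,1)$. Spans are written $\langle\cdot\rangle$.

A (scalar) \emph{linear solution} gives every link a vector of $\F^3$.
The link entering the $i$th source gets $\alpha_i$, every other link
gets a combination of the vectors entering its tail, and the auxiliary
link leaving each terminal gets $\ba$. We call $G$ \emph{solvable} if
such a solution exists over some finite field.

Subspaces of $\F^3$ of dimension one and two are called \emph{points}
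and \emph{lines}, and a nonzero vector also stands for its point. Two
distinct points span a line, and two distinct lines meet in one point.
In coordinates $(x,y,z)$, the lines
\[
H_1:\ x=0,\qquad H_2:\ y=0,\qquad H_3:\ z=0
\]
are the \emph{sides} of a triangle with \emph{vertices}
$\alpha_1,\alpha_2,\alpha_3$. The point $\ba$ lies on no side.

\section{Region Decomposition and Network Coding}
\subsection{Codes on the Basic Region Graph}
The basic region decomposition $D^{**}$ \cite{Song13} divides the
links into \emph{regions}, each with a leading link. Every non-leading
link has all its incoming links in its own region. The set $\In(R)$ of
\emph{parents} of $R$ consists of the regions that contain an incoming
link of the leader of $R$. The three source links lead the
\emph{source regions} $S_1,S_2,S_3$, and every other region is
required to have at least two parents. Edges from parents to children
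form the \emph{basic region graph} $\RG$. The regions containing a
terminal link are the \emph{terminal regions} $T_1,\dots,T_n$; from
now on $n$ counts these.

Our proofs apply to any finite acyclic directed graph with designated
terminals in which $S_1,S_2,S_3$ have no parent and every other vertex
has at least two.

\begin{defn}
A \emph{linear solution} of $\RG$ over $\F$ is a family of vectors
$d_R\in\F^3$ with $d_{S_i}=\alpha_i$, $d_{T_j}=\ba$, and
$d_R\in\langle d_Q:Q\in\In(R)\rangle$ for every non-source region $R$.
If one exists over some finite field, $\RG$ is \emph{feasible}.
\end{defn}

The decomposition $D^{**}$ exists, is unique and can be found in time
$O(|E|)$, and $G$ is solvable if and only if $\RG$ is feasible
\cite[Theorems 3.8 and 3.9]{SCYF}. The main theorem of \cite{SYCF}
concerns $\RG$, so these facts serve only to translate it to $G$.

\subsection{Super Regions}
The \emph{super region} $\reg(\Theta)$ \cite{Song12} is obtained from
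a set $\Theta$ of regions by repeatedly adding any non-source region
whose parents are all present. If the vector of each added region lies
in the span of the vectors of its parents, then by induction
\begin{equation}\label{eq-span}
d_R\in\langle d_Q:Q\in\Theta\rangle\quad\text{for all }R\in\reg(\Theta).
\end{equation}

For $k=1,2,3$, let $\Pi_k=\reg(\{S_i:i\ne k\})$, and let $\Pi_k^\circ$
be the set of its non-source regions. Put
$\Pi=\Pi_1\cup\Pi_2\cup\Pi_3$. Each $\Pi_k$ contains all parents of
its members. The sets $\Pi_k^\circ$ are pairwise disjoint: an earliest
region of $\Pi_1^\circ\cap\Pi_2^\circ$, say, could have no parent
other than $S_3$.

\section{The Criterion for Terminal-Separable $3$-Source Sum-Networks}
By \eqref{eq-span}, the vectors on $\Pi_k$ lie in $H_k$, so a terminal
region in $\Pi$ makes $\RG$ infeasible. As in \cite{SYCF}, we exclude
this case throughout.

\textbf{\emph{Assumption} 1}: No terminal region belongs to $\Pi$.

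\begin{defn}
Let $\Omega_j$ be the set of regions outside $\Pi$ from which $T_j$ is
reachable, including $T_j$ itself. Let $\Lambda_j$ be the set of
regions of $\Pi$ with a child in $\Omega_j$. We call $\RG$
\emph{terminal-separable} if $\Omega_1,\dots,\Omega_n$ are pairwise
disjoint.
\end{defn}

All parents of a region of $\Omega_j$ lie in $\Omega_j\cup\Lambda_j$.
Hence $T_j\in\reg(\Lambda_j)$, by induction in topological order.

\begin{lem}\label{lem-red}
A terminal-separable $\RG$ has a linear solution over $\F$ if and only
if there is a map $\pi$ from $\Pi$ to points such that
\begin{itemize}
\item[(P1)] $\pi(S_i)=\alpha_i$ for $i=1,2,3$;
\item[(P2)] $\pi(R)\in\langle\pi(\In(R))\rangle$ for every non-source
$R\in\Pi$;
\item[(P3)] $\ba\in\langle\pi(\Lambda_j)\rangle$ for every $j$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
Given a solution, replace each zero vector, in topological order, by
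the vector of a parent. No span shrinks, so we still have a solution.
Take $\pi(R)=\langle d_R\rangle$. Then (P3) follows from
\eqref{eq-span}, as $T_j\in\reg(\Lambda_j)$.

Conversely, choose vectors $d_R$ representing $\pi$, with
$d_{S_i}=\alpha_i$. Fix $j$ and write
$\ba=\sum_{Q\in\Lambda_j}c_Qd_Q$. Let every region of
$\Lambda_j\cup\Omega_j$ except $T_j$ select a child in $\Omega_j$. The
selected edges form a tree directed towards $T_j$. Send each $c_Qd_Q$
along this tree, and let every region of $\Omega_j$ carry the sum of
what it receives. Then $T_j$ carries $\ba$. The sets $\Omega_j$ are
disjoint, so this can be done for all $j$ at once. Give any remaining
region the zero vector.
\end{IEEEproof}

\subsection{Partitions of $\Pi$}
Let $\mathcal I$ be a partition of $\Pi$, and write $[R]$ for the
class of $R$. Suppose that $\mathcal I$ \emph{separates the sources},
that is, $[S_1],[S_2],[S_3]$ are distinct. Put
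\[
V_i=[S_i]\setminus\Pi_i,\qquad
\Sigma_k=\Pi_k\cup\bigcup_{i\ne k}V_i .
\]
The \emph{subclasses} of $[S_i]$ are $V_i$ and $[S_i]\cap\Pi_i$. The
subclasses of any other class $C$ are the three sets $C\cap\Pi_k$.
Subclasses may be empty, and each region of $\Pi$ lies in exactly one.

\begin{defn}\label{def-comp}
Two distinct classes $C,C'$ are \emph{connected} if
\begin{itemize}
\item[(C1)] some $\Lambda_j$ is contained in $U\cup U'$, where $U$ is
a subclass of $C$ and $U'$ is a subclass of $C'$; or
\item[(C2)] $\reg(C\cap\Pi_k)\cap\reg(C'\cap\Pi_k)\ne\emptyset$ for
some $k$.
\end{itemize}
A partition is \emph{compatible} if it separates the sources, no two
classes are connected, and $\Lambda_j\not\subseteq\Sigma_k$ for all
$j$ and $k$.
\end{defn}

\begin{defn}
Start with the partition into singletons. Merge two connected classes
at a time, in any order, until two sources share a class or no two
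classes are connected. Any resulting partition $\mathcal I_c$ is a
\emph{character partition}.
\end{defn}

\begin{rem}\label{rem-def}
These are Definitions 4.7 and 4.9--4.11 of \cite{SYCF}, where $V_i$ is
written $[S_i]_i$, with one correction. The union printed in
Definition 4.10(2) there is $\Sigma_k$ without the subclass
$[S_k]\cap\Pi_k$. Our condition implies the printed one, so we also
prove that the printed one is necessary. Example \ref{ex-def} shows
that it is not sufficient.
\end{rem}

The next lemma gives these definitions a geometric meaning: classes
are lines through $\ba$, subclasses are points, and $\Sigma_k$ is the
side $H_k$.

\begin{lem}\label{lem-geo}
Let $\mathcal I$ separate the sources. Give each class $C$ a line
$L_C$ through $\ba$, with $\alpha_i\in L_{[S_i]}$, and put
\begin{equation}\label{eq-pi}
\pi(R)=L_{[R]}\cap H_k\quad\text{for }R\in\Pi_k.
\end{equation}
\begin{itemize}
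\item[(a)] The map $\pi$ is well defined, equals $\alpha_i$ on $V_i$,
is constant on each subclass, and sends $\Sigma_k$ into $H_k$.
\item[(b)] If the lines $L_C$ are distinct, then $\pi(R)$ determines
the subclass of $R$, and $\pi(R)\in H_k$ only if $R\in\Sigma_k$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
(a) For both $k\ne i$, the line $L_{[S_i]}$ meets $H_k$ in $\alpha_i$.
This handles $V_i$, and with it the sources, which are the only
regions with a choice of $k$. Every other subclass lies in a single
$\Pi_k$.

(b) Only one line joins $\pi(R)$ to $\ba$, so $\pi(R)$ determines
$[R]$. If $\pi(R)=\alpha_i$, then $R\in[S_i]$ and $R\notin\Pi_i$, so
$R\in V_i$. If $\pi(R)$ is not a vertex, it lies on just one side
$H_k$, and the subclass of $R$ is $[R]\cap\Pi_k$. Both claims follow.
\end{IEEEproof}

\subsection{Main Result}
The lines through $\ba$ are
\[
\ell_\infty:\ y=z,\qquad \ell_t:\ x=ty+(1-t)z\quad(t\in\F).
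\]
The vertices $\alpha_1,\alpha_2,\alpha_3$ lie on
$\ell_\infty,\ell_0,\ell_1$, respectively. We take the remaining
parameters from a familiar set of integers in which no member divides
another.

\begin{lem}\label{lem-key}
Let $K\ge3$ and $\F=\F_p$, where $p>9K^2$ is prime. Let $A$ be the set
of odd integers strictly between $K$ and $3K$, and let
$\mathcal L=\{\ell_t:t\in\{\infty,0,1\}\cup A\}$. Suppose that a line
$M$ contains no vertex, and that each of its three intersections with
the sides lies on a line of $\mathcal L$. Then $\ba\in M$.
\end{lem}
\begin{IEEEproof}
Write $M$ as $x=by+cz$ with $b,c\ne0$. It meets the sides in
\[
(b,1,0),\qquad(c,0,1),\qquad(0,c,-b).
\]
The lines joining the first two points to $\ba$ are $\ell_b$ and
$\ell_{1-c}$. So we may take $b,c$ to be integers with
$b\in\{1\}\cup A$ and $1-c\in\{0\}\cup A$. Then $b$ is odd and
positive, while $c$ is $1$ or even. Hence $0<|b+c|\le3K<p$, and the
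third point is not on $\ell_\infty$. It is therefore on $\ell_t$ for
some $t\in\{0,1\}\cup A$, which means
\[
b=t(b+c).
\]
This holds in $\mathbb Z$, because the two sides differ by less than
$9K^2$. As $b,c\ne0$, we have $t\ne0,1$, so $t>K$. Now $b+c=b/t$ is a
positive odd integer less than $3$. Thus $b+c=1$, that is,
$\ba\in M$.
\end{IEEEproof}

\begin{lem}\label{lem-suff}
Let $\RG$ be terminal-separable. If $\Pi$ has a compatible partition
with $K$ classes, then $\RG$ has a linear solution over $\F_p$ for
every prime $p>9K^2$.
\end{lem}
\begin{IEEEproof}
Give $[S_1],[S_2],[S_3]$ the lines $\ell_\infty,\ell_0,\ell_1$, and
give the other classes distinct lines $\ell_t$ with $t\in A$. There
are enough, as $|A|\ge K-1$. Define $\pi$ by \eqref{eq-pi}. Both parts
of Lemma \ref{lem-geo} apply, and (P1) holds. By Lemma \ref{lem-red},
it remains to check (P2) and (P3).

For (P2), let $R\in\Pi_k^\circ$. If $R$ has parents in two classes,
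their points are distinct and span $H_k$, which contains $\pi(R)$.
Otherwise the parents lie in one class $C$, and
$R\in\reg(C\cap\Pi_k)$. Since (C2) connects no classes, $[R]=C$. So
$R$ has the same point as its parents.

For (P3), suppose that $M=\langle\pi(\Lambda_j)\rangle$ misses $\ba$.
As $\Lambda_j$ lies in no $\Sigma_k$, the set $\pi(\Lambda_j)$ lies in
no side. It therefore has at least two points, and $M$ is a line other
than a side. Since $M$ meets each $L_C$ only once, distinct points of
$\pi(\Lambda_j)$ come from distinct classes. If there were just two
points, these classes would be connected by (C1). So there are at
least three. But $M$ meets each side only once. Hence there are
exactly three, one on each side, and $M$ contains no vertex. Lemma
\ref{lem-key} gives $\ba\in M$, a contradiction.
\end{IEEEproof}

Explicitly, a class with parameter $t\ne\infty$ uses the points
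$(0,t-1,t)$, $(1-t,0,1)$ and $(t,1,0)$ on $\Pi_1$, $\Pi_2$ and
$\Pi_3$. The class $[S_1]$ uses $(0,1,1)$ on $\Pi_1$ and $\alpha_1$
elsewhere.

We can now prove \cite[Theorem 4.15]{SYCF}, with a bound on the field
size added.

\begin{thm}\label{thm-main}
Let $\RG$ be terminal-separable and satisfy Assumption 1, and let
$\mathcal I_c$ be any character partition. Feasibility of $\RG$ is
equivalent to compatibility of $\mathcal I_c$ in the sense of
Definition \ref{def-comp}. Given the graph on $\Pi$ and the sets
$\Lambda_j$, it can be decided in time polynomial in $|\Pi|$ and $n$.
In the feasible case, there is a solution over $\F_p$ for every prime
$p>9|\mathcal I_c|^2$.
\end{thm}
\begin{IEEEproof}
Lemma \ref{lem-suff} gives sufficiency and the last claim.

For necessity, take $\pi$ as in Lemma \ref{lem-red}, over any finite
field. By \eqref{eq-span}, $\pi$ sends $\Pi_k$ into $H_k$, so
$L(R)=\langle\ba,\pi(R)\rangle$ is a line. Whenever $L$ is constant on
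each class of a partition, that partition separates the sources, whose
lines are $\ell_\infty,\ell_0,\ell_1$. Moreover, \eqref{eq-pi} then
holds with $L_{[R]}=L(R)$, so Lemma \ref{lem-geo}(a) applies.

Initially $L$ is constant on each class. We check that this survives
the merging of two connected classes $C,C'$. Under (C1), the sets
$\pi(U)$ and $\pi(U')$ have at most one point each. By (P3), they must
be two points spanning a line through $\ba$, and this line is both
$L_C$ and $L_{C'}$. Under (C2), let $Q\in\Pi_k$ lie in both super
regions. By \eqref{eq-span}, both $L_C$ and $L_{C'}$ contain $\pi(Q)$,
so both equal $L(Q)$.

Thus $\mathcal I_c$ separates the sources, and the merging stopped
because no two classes were connected. Finally,
$\Lambda_j\subseteq\Sigma_k$ would give $\ba\in H_k$, by (P3) and
Lemma \ref{lem-geo}(a). So $\mathcal I_c$ is compatible.

There are fewer than $|\Pi|$ merges. Each round, and the final test,
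computes at most $3|\Pi|$ super regions, by one topological scan of
$\Pi$ each, and makes $O(n|\Pi|^2)$ comparisons of subsets of $\Pi$.
The total time is polynomial.
\end{IEEEproof}

\begin{exam}\label{ex-def}
For $k=1,2,3$, let $P_k$ have as parents the two sources other than
$S_k$. Add four terminal regions with parent sets
\begin{align*}
\Lambda_1&=\{S_1,P_1\},&\Lambda_2&=\{P_1,P_2\},\\
\Lambda_3&=\{S_3,P_3\},&\Lambda_4&=\{S_2,P_2,P_3\}.
\end{align*}
This graph is terminal-separable. Merging along
$\Lambda_1,\Lambda_2,\Lambda_3$ gives the classes $\{S_1,P_1,P_2\}$,
$\{S_2\}$ and $\{S_3,P_3\}$, no two of which are connected. Here
$V_1=\{S_1,P_2\}$, $V_2=\{S_2\}$ and $V_3=\{S_3\}$. The condition
printed in \cite{SYCF} asks only that no $\Lambda_j$ lie in the union
of two of the $V_i$. It holds, since each $\Lambda_j$ contains $P_1$
or $P_3$. However, $\Lambda_1$ forces $\pi(P_1)=(0,1,1)$, and then
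$\Lambda_2$ forces $\pi(P_2)=\alpha_1$. So $\pi(\Lambda_4)$ lies in
$H_3$, and the graph is infeasible. Definition \ref{def-comp} detects
this, because $\Lambda_4\subseteq\Sigma_3$.
\end{exam}

The three-terminal result \cite[Theorem 4.16]{SYCF} needs no
correction.

\begin{thm}\label{thm-three}
Let $n=3$ and let Assumption 1 hold. Then $\RG$ is infeasible exactly
when it is terminal-separable and, after renumbering sources and
terminals, there are $P\in\Pi_1^\circ$ and $Q\in\Pi_3^\circ$ with
\begin{equation}\label{eq-bad}
\begin{gathered}
\Lambda_1=\{S_1,P\},\qquad\Lambda_2=\{P,Q\},\\
\Lambda_3\subseteq\reg(\{S_1,Q\})\cup\Pi_2 .
\end{gathered}
\end{equation}
\end{thm}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\section{Conclusions and Discussions}
For terminal-separable sum-networks with three sources, both
directions of the criterion come from one picture, in which lines
through $\ba$ cut the coordinate triangle. Merging records which lines
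are forced to coincide. Once a compatible partition is reached, the
lines can be read from a fixed list that depends only on the number of
classes. We have not optimized the bound $9K^2$. We do not address
vector or nonlinear codes, or networks with more than three terminal
regions that are not terminal-separable.

\appendices
\section{Proof of Theorem \ref{thm-three}}
This appendix is not used in the proof of Theorem \ref{thm-main}.

\begin{lem}\label{lem-three}
If $\RG$ is terminal-separable and infeasible, and $n\le3$, then $n=3$
and \eqref{eq-bad} holds after renumbering, with $P\in\Pi_1^\circ$ and
$Q\in\Pi_3^\circ$.
\end{lem}
\begin{IEEEproof}
By Lemma \ref{lem-suff}, no partition is compatible. No $\Lambda_j$
lies in a $\Pi_k$, since $T_j\in\reg(\Lambda_j)\setminus\Pi$. Call two
regions \emph{aligned} if some $\Pi_k$ contains both. The regions of
$\Pi$ not aligned with $S_k$ are those of $\Pi_k^\circ$.

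Say that a partition \emph{serves} $\Lambda_j$ if $\Lambda_j$ meets
two subclasses of one class. Such a $\Lambda_j$ connects no classes.
It also lies in no $\Sigma_k$, because $\Sigma_k$ meets each class in
a single subclass. In all the partitions below, each $C\cap\Pi_k$ is
its own super region, so (C2) never holds. We first obtain two facts.
\begin{itemize}
\item[(A)] No $\Pi_k^\circ$ meets every $\Lambda_j$. Otherwise, with
$k=1$ say, the classes $\{S_2\}$, $\{S_3\}$ and
$\Pi\setminus\{S_2,S_3\}$ serve every $\Lambda_j$.
\item[(B)] Some $\Lambda_j$ contains a source. Otherwise the classes
$\{S_1\}$, $\{S_2\}$, $\{S_3\}$ and $\Pi\setminus\{S_1,S_2,S_3\}$
serve every $\Lambda_j$.
\end{itemize}

Form a graph on $\Pi$ whose edges are the two-element sets
$\Lambda_j$. If no component contained two aligned regions, the
components would form a compatible partition. Indeed, subclasses would
have at most one element, $\Sigma_k$ would equal $\Pi_k$, and each
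$\Lambda_j$ would be served or meet three subclasses.

So take a shortest path with distinct aligned ends. It has two or
three edges. If it had three, any three consecutive regions on it
would be pairwise non-aligned, so none would be a source, contrary to
(B). Thus we may write $\Lambda_1=\{Q',P\}$ and $\Lambda_2=\{P,Q\}$,
with distinct $Q,Q'\in\Pi_k$ and $P\notin\Pi_k$. Since $P$ is aligned
with neither $Q$ nor $Q'$, at most one of the three is a source.

Let $U=\reg(\{Q',Q\})\subseteq\Pi_k$. Make $U\cup\{P\}$ one class. If
$n=3$ and $\Lambda_3$ is a pair disjoint from this class, make it
another. Leave all other regions as singletons. This partition
separates the sources and serves $\Lambda_1$ and $\Lambda_2$, and $U$
is its only subclass with more than one element. As it is not
compatible, $n=3$, the set $\Lambda_3$ is not served, and either
(i) $\Lambda_3$ lies in the union of two subclasses, or
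(ii) $\Lambda_3\subseteq\Sigma_m$ for some $m$.

In both cases $\Lambda_3$ meets $U$. In case (ii), this is because
$\Sigma_m\setminus\Pi_m\subseteq U$. In case (i), $\Lambda_3$ would
otherwise be an unserved pair, and so would contain $P$. Three pairs
containing $P$ contradict (A): either $P$ is not a source, or $P=S_k$
and its three partners lie in $\Pi_k^\circ$.

Now $U$ meets every $\Lambda_j$, so by (A) it contains a source.
Renumber so that $Q'=S_1$ and $k=3$. Then $P\in\Pi_1^\circ$,
$Q\in\Pi_3^\circ$ and $U=V_1$. In case (i), the one region of
$\Lambda_3\setminus U$ is outside $\Pi_3$, and outside $\Pi_1^\circ$
by (A), so it lies in $\Pi_2$. In case (ii), $\Sigma_1=\Pi_1$ and
$\Sigma_3=\Pi_3$, so $\Lambda_3\subseteq\Sigma_2=U\cup\Pi_2$. Either
way \eqref{eq-bad} holds.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm-three}]
First let $\RG$ be terminal-separable. Lemma \ref{lem-three} gives one
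direction. Conversely, suppose that \eqref{eq-bad} holds and that
$\pi$ satisfies (P1)--(P3). The sets $\Lambda_1$ and $\Lambda_2$ force
$\pi(P)$, and then $\pi(Q)$, onto $\ell_\infty$. Hence
$\pi(Q)=\alpha_1$, and $\pi(\Lambda_3)$ lies in $H_2$ by
\eqref{eq-span}. This contradicts (P3).

Now suppose that $\RG$ is not terminal-separable. Choose a smallest
set $\Theta$ of regions outside $\Pi$ from which all three terminal
regions can be reached. Then $|\Theta|\le2$. With $\Theta$ as its set
of terminals, the graph is terminal-separable by minimality, so it has
a solution by Lemma \ref{lem-three}. Reassigning $\ba$ to every region
reachable from $\Theta$ gives a solution for the original terminals.
\end{IEEEproof}

\end{document}
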